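# Cost Design for Extremum Seeking-based Indirect Adaptive Control: The Dimension Exponent 2/3 for Deterministic Sampled Learners

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the modular adaptive controller of Benosman and Xia, a model-free learner estimates the uncertain parameters from a scalar tracking cost. Since the state is measured, the designer may choose this cost. We determine how much that freedom is worth when $m$ additive parameters drift at Euclidean speed at most $\nu$, all channels have the same relative degree and fixed gains, and a deterministic learner reads one exact cost value per cycle. With the usual quadratic cost, the optimal worst-case ultimate tracking error has order $\nu m$. One fixed analytic, strongly convex cost reduces it to $O(\nu m^{2/3}\ln m)$. Both upper bounds use a known bound on the initial conditions. Conversely, if there is a pause between consecutive measurement windows, no continuous cost gives less than $c\,\nu m^{2/3}3^{-\log^*m}$, even if it is redesigned in every cycle. The exponent $2/3$ is therefore sharp in this model.

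## 1 Introduction

Modular adaptive control separates the design of the feedback from that of the estimator [2]. The feedback makes the tracking error input-to-state stable (ISS) with respect to the estimation error, so the final performance is decided by the estimator. Benosman and Xia [1] constructed such feedbacks for linearizable systems with state- and time-dependent uncertainties. They replaced the usual model-based estimator by an extremum seeking (ES) algorithm, which sees only a scalar cost of the tracking error. Their theory allows a general positive definite cost. Their implementation reads a quadratic cost once per cycle.

This use of ES has an unusual feature. In classical ES [3], the cost is an unknown property of the plant. Here it is a function of a measured state and is chosen by the designer. To find how far the scheme can be improved, one must therefore optimize over the cost as well as over the learner.

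Earlier tracking results take the cost as given. With continuous readings and dither frequencies that grow without bound, a moving optimum can be tracked perfectly [5]. For sampled information, there are upper and lower bounds for gradient methods [6], and dimension-dependent guarantees for direct search [7]. Lower bounds for exact function values, such as [8], select a hard objective, so they do not constrain a designer who selects the objective. Localization of a moving point in the plane by distance queries is studied in [11].

The closest work is that of Krieg, Novak and Ullrich [9]. They showed that a *constant* vector in $\mathbb R^m$ can be found to any precision from $\lceil\log_2m\rceil+1$ adaptively chosen continuous scalar measurements. One might therefore expect a well-designed cost to be almost as useful as the full state. Lower bounds are known for measurements with bounded range and additive noise [10]. These count the distinguishable readings, and give nothing when readings are exact.

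We show that parameter drift alone imposes a polynomial loss, and we find its exponent. For the loop and the deterministic learners of Section 3, the optimal worst-case ultimate error is as follows.

| Information read in each cycle | Error |
|---|---|
| The output error vector (Remark 3.1) | $O(\nu)$ |
| The best continuous cost, with a pause between windows (Theorems 4.1 and 5.1) | $\nu\,m^{2/3+o(1)}$ |
| The quadratic cost of [1] (Theorem 6.1) | $\Theta(\nu m)$ |

The middle row is the main result. For its lower bound, we follow the first Dirichlet eigenvalue of an open set near the parameters consistent with the readings. Drift lowers this eigenvalue, by an inequality of Brascamp and Lieb [12]. We prove that any continuous cost has a reading that raises it by only an almost dimension-free amount. This step combines the IMS localization formula [13], in the spirit of Lieb [14], with a rounding argument inspired by Cole and Vishkin [15].

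For the upper bound, we borrow from [9] the idea of bisecting over a family of partitions and then reading the label of a cell. We make this procedure tolerate drift and realize all its measurements with one convex function.

Section 2 collects the tools and Section 3 formulates the problem. Sections 4, 5 and 6 treat arbitrary, designed and quadratic costs. Section 7 applies the results to a manipulator, and Section 8 concludes.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $B(x,\rho)$ for a closed ball, $\mathbf b_1,\dots,\mathbf b_m$ for the standard basis, and $D=d/dt$. The iterated logarithm $\log^*m$ is the number of applications of $\log_2$ needed to bring $m$ to at most $1$. If a set lies in a ball of radius $\rho$ in $\mathbb R^d$, then a maximal $s$-separated subset is an $s$-net of it and has at most $(1+2\rho/s)^d$ points.

**Definition 2.1.** The first Dirichlet eigenvalue of a nonempty bounded open set $S\subset\mathbb R^m$ is
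$$\lambda(S)=\inf_\psi\frac{\int\|\nabla\psi\|^2}{\int\psi^2},$$
where $\psi\ne0$ ranges over Lipschitz functions with compact support in $S$.

Enlarging $S$ cannot increase $\lambda(S)$. An open ball of radius $\rho$ has eigenvalue $\lambda_m/\rho^2$, where
$$\lambda_m\ge m^2/4.\tag{2.1}$$
Indeed, on the unit ball, $m\int\psi^2=-2\int\psi\langle x,\nabla\psi\rangle\le2\|\psi\|_{L^2}\|\nabla\psi\|_{L^2}$.

**Theorem 2.1 ([12, Section 6]).** *For nonempty bounded open sets $S,S'\subset\mathbb R^m$ and $0<\alpha<1$,*
$$\lambda\big((1-\alpha)S+\alpha S'\big)\le(1-\alpha)\lambda(S)+\alpha\lambda(S').$$

**Remark 2.1.** The sets need not be convex, and we recall why. Let $W$ be Brownian motion generated by the Laplacian, and put
$$H_S(T)=\int\Pr\{x+W_t\in S\text{ for all }t\le T\}\,dx.$$
Then $\lambda(S)=-\lim_{T\to\infty}T^{-1}\ln H_S(T)$. If the constraint is imposed at finitely many times, this integral is the measure of a Cartesian power of $S$ under a log-concave density. The Prékopa–Leindler inequality then gives $H_{(1-\alpha)S+\alpha S'}\ge H_S^{1-\alpha}H_{S'}^\alpha$. Refining the times proves this inequality for compact sets, and exhaustion proves it for open sets.

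We also use the IMS formula [13]. If finitely many Lipschitz functions satisfy $\sum_i\chi_i^2=1$ on $S$, then expanding the squares gives, for $\psi$ as above,
$$\sum_i\int\|\nabla(\chi_i\psi)\|^2=\int\|\nabla\psi\|^2+\int\psi^2\sum_i\|\nabla\chi_i\|^2.\tag{2.2}$$

## 3 Problem formulation

### 3.1 The ISS loop

Consider Case 1 of [1, Section 4]. After input-output linearization, the plant is
$$y^{(r)}=b(\xi)+A(\xi)u+\Delta(t),\qquad y,\Delta\in\mathbb R^m.$$
Let $e=y-y_d$ be the output error, let $z$ collect $e,\dot e,\dots,e^{(r-1)}$, and put $e_\Delta=\Delta-\widehat\Delta$. The controller of [1] gives
$$\dot z=(\tilde A-\tilde B\tilde B^TP)z+\tilde Be_\Delta,\qquad\tilde A^TP+P\tilde A=-I.$$
Here $\tilde A$ is Hurwitz and block diagonal, with one companion block per output, and $\tilde B$ acts on the last row of each block.

**Assumption 1.** The linearization holds globally. All channels have the same relative degree $r$ and the same gains, independent of $m$.

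Then $P$ is block diagonal with equal blocks, and the loop becomes
$$p(D)e=\Delta-\widehat\Delta\tag{3.1}$$
for a monic scalar polynomial $p$ of degree $r$. This polynomial is Hurwitz, because $\frac d{dt}z^TPz\le-\|z\|^2$ when $e_\Delta=0$.

**Assumption 2.** The uncertainty is $C^1$, with $\|\dot\Delta(t)\|\le\nu$, and $\|z(0)\|+\|\Delta(0)\|\le R_0$. The designer knows $p$, $\nu>0$ and $R_0$.

### 3.2 Learners and control objective

Fix a cycle length $t_f>0$ and a window length $t_w\in[0,t_f]$. Put $t_k=kt_f$ and $W_k=[t_k-t_w,t_k]$.

**Definition 3.1.** A *learner* is any deterministic rule which, given real numbers $J_1,\dots,J_{k-1}$, selects a bounded piecewise continuous estimate $\widehat\Delta$ on $[t_{k-1},t_k)$. It then receives a reading $J_k$. It uses *continuous costs* if $J_k=\mathcal F_k(z|_{W_k})$, where the real functional $\mathcal F_k$ is continuous in the supremum norm and may also depend on $J_1,\dots,J_{k-1}$.

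Examples are $F(z(t_k))$ and $\int_{W_k}F(z,t)\,dt$ with $F$ continuous. The rule itself may be discontinuous and may use unlimited memory. The condition $t_w<t_f$ means that each measurement is preceded by a waiting time, as is usual in sampled ES [4]. The definition includes cycle-wise ES updates such as those in [1, Section 5]. It excludes laws that read the cost continuously.

The objective is to minimize the worst case, under Assumption 2, of
$$E=\limsup_{t\to\infty}\|z(t)\|.$$
This includes the error caused by probing. Below, positive constants $c,C,\kappa,\kappa'$ depend only on $p,t_f,t_w$, and in Section 6 on the cost weights. They never depend on $m,\nu,R_0$. We take $m\ge4$.

The same stable scalar filter acts on every component in (3.1), so $E\le C\limsup\|e_\Delta(t)\|$. Our lower bounds therefore also apply to the estimation error. By (3.2) below, so do our upper bounds.

### 3.3 Reduction to sequences

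Call a sequence $(\theta_k)$ in $\mathbb R^m$ *slow* if $\|\theta_k-\theta_{k-1}\|\le1$ for all $k$. Fix a smooth function $\sigma:[0,t_f]\to[0,1]$ equal to $0$ near $0$ and to $1$ near $t_f$. If $t_w<t_f$, require also that $\sigma=1$ on $[t_f-t_w,t_f]$. Define the interpolant
$$\mathcal I\theta(t)=\theta_{k-1}+\sigma(t-t_{k-1})(\theta_k-\theta_{k-1}),\qquad t\in[t_{k-1},t_k].$$

**Lemma 3.1.** *There is $\kappa>0$ with the following property. For every slow sequence with $\theta_0=0$, the function $\Delta=\kappa\nu\,p(D)\mathcal I\theta$ is smooth, vanishes at $0$, and satisfies $\|\dot\Delta\|\le\nu$. It is bounded if the sequence is bounded. If $z(0)=0$, then for every learner*
$$e=\kappa\nu\,\mathcal I\theta-\widehat\zeta,\qquad e(t_k)=\kappa\nu(\theta_k-x_k),$$
*where $\widehat\zeta|_{[0,t_k]}$ and $x_k$ are determined by $J_1,\dots,J_{k-1}$.*

*Proof.* The derivatives of $\mathcal I\theta$ of orders $1,\dots,r+1$ are bounded in norm by the suprema of those of $\sigma$. This fixes $\kappa$. Let $\widehat\zeta$ solve $p(D)\widehat\zeta=\widehat\Delta$ with zero initial data, and put $x_k=\widehat\zeta(t_k)/(\kappa\nu)$. The formulas follow from (3.1). ∎

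**Lemma 3.2.** *There are $\kappa'>0$ and numbers $k_0,R$, known to the designer, with the following property. Suppose the learner applies $\widehat\Delta=\kappa'\nu\,p(D)\mathcal Ix$, where $x_k=0$ for $k\le k_0$. Then*
$$e(t_k)=\kappa'\nu(\theta_k-x_k),$$
*where $(\theta_k)_{k\ge k_0}$ is slow, does not depend on the learner, and has $\|\theta_{k_0}\|\le R$. For $k>k_0$ and $t\in[t_{k-1},t_k]$,*
$$\|z(t)\|+\|e_\Delta(t)\|\le C\nu\big(1+\|\theta_{k-1}-x_{k-1}\|+\|\theta_k-x_k\|\big).\tag{3.2}$$
*If moreover $x_k=x_{k-1}$, then $\|\dot e\|\le C\nu$ on this cycle.*

*Proof.* Let $\zeta$ solve $p(D)\zeta=\Delta$ with initial data $z(0)$. Differentiating this stable equation gives
$$\|\zeta^{(l)}(t)\|\le C_0\big(\nu+R_0\exp(-ct)\big),\qquad1\le l\le r.$$
Choose $k_0$ with $R_0\exp(-ct_{k_0})\le\nu$. Put $\kappa'=2C_0t_f$ and $\theta_k=\zeta(t_k)/(\kappa'\nu)$. Integrating the bound on $\dot\zeta$ gives both slowness and $R$.

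We have $e=\zeta-\kappa'\nu\,\mathcal Ix$ and, for $k>k_0$,
$$\|x_k-x_{k-1}\|\le1+\|\theta_{k-1}-x_{k-1}\|+\|\theta_k-x_k\|.$$
These bound $e,\dots,e^{(r)}$, and hence $z$ and $e_\Delta=p(D)e$. If $x_k=x_{k-1}$, then $\dot e=\dot\zeta$ on the cycle. ∎

**Remark 3.1.** An estimator that reads the vector $e(t_k)$ can set $x_{k+1}=\theta_k$. By (3.2), it obtains $E\le C\nu$. The growth with $m$ found below is thus due to the scalar reading.

## 4 The case of an arbitrary continuous cost

**Theorem 4.1.** *Let Assumption 1 hold and let $t_w<t_f$. For every learner with continuous costs, there is a bounded smooth uncertainty with $\Delta(0)=0$ and $\|\dot\Delta\|\le\nu$ such that, starting from $z(0)=0$,*
$$E\ge c\,\nu\,m^{2/3}\,3^{-\log^*m}.$$

We first show that a function can be rounded so that few values occur in any small ball. We then use this to bound the effect of one reading.

### 4.1 Rounding a function

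Put $T_0=3$ and $T_{i+1}=2^{T_i}-1$.

**Lemma 4.1.** *Let $K$ be a metric space, let $s>0$, and put $s_i=(2^i-1)s$. For every function $g:K\to\{1,\dots,T_i\}$ there is an integer-valued function $\bar g$ on $K$ such that:*

1. *$\min_{B(x,s_i)}g\le\bar g(x)\le\max_{B(x,s_i)}g$ for every $x$;*
2. *$\bar g$ takes at most $3^{i+1}$ values on any set of diameter at most $s$.*

*Proof.* For $i=0$, take $\bar g=g$. Suppose the lemma holds for $i$, and let $g$ take values in $\{1,\dots,T_{i+1}\}$. Define
$$I(x,\rho)=\Big[\min_{B(x,\rho)}g,\ \max_{B(x,\rho)}g\Big].$$
Let $h(x,\rho)$ be the largest integer $h$ such that $I(x,\rho)$ contains a multiple of $2^h$. Then $0\le h(x,\rho)\le T_i-1$.

Apply the induction hypothesis to $x\mapsto1+h(x,s_i+s)$, and call the result $1+\bar h$. For $x'\in B(x,s_i)$,
$$B(x,s)\subset B(x',s_i+s)\subset B(x,s_{i+1}).$$
Property 1 therefore gives
$$h(x,s)\le\bar h(x)\le h(x,s_{i+1}).\tag{4.1}$$

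By the right inequality, $I(x,s_{i+1})$ contains a multiple of $2^{\bar h(x)}$. It also contains $g(x)$. Hence it contains the result of rounding $g(x)$ either down or up to such a multiple. Choose that result as $\bar g(x)$. This proves property 1.

Let $U$ have diameter at most $s$, and let $h=\bar h(x_0)$ for some $x_0\in U$. By the left inequality in (4.1), the interval $I(x_0,s)$ lies strictly between two consecutive multiples of $2^{h+1}$. This interval contains $g(U)$. At points of $U$ where $\bar h=h$, the function $\bar g$ therefore equals one of these two multiples or their midpoint. There are at most $3^{i+1}$ possible values of $h$ on $U$, so $\bar g$ takes at most $3^{i+2}$ values there. ∎

### 4.2 The effect of one reading

Set
$$\ell=\log^*m+3,\qquad\Lambda=64\cdot12^{\ell+1},\qquad\varrho=\Big(\frac{m^2}{16\Lambda}\Big)^{1/3},\qquad K=B(0,\varrho).\tag{4.2}$$
We will need
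$$(1+2^{\ell+4}\varrho)^m\le T_\ell.\tag{4.3}$$
To check this, note that $\varrho\le m$ and that $T=T_{\ell-3}$ is at least $\max\{m,2^{\ell-3},3\}$. The left side is at most $(129T^2)^T\le2^{4T^2}$, while $T_{\ell-1}>4T^2$.

**Lemma 4.2.** *Let $S\subset K$ be nonempty and open in $\mathbb R^m$, and let $f:K\to\mathbb R$ be continuous. There is a value $J$ of $f$ such that*
$$S^J=\{x\in S:\operatorname{dist}(x,f^{-1}(J))<1/4\}$$
*is nonempty and $\lambda(S^J)\le\lambda(S)+\Lambda$.*

*Proof.* Put $s=2^{-\ell-3}$. By (4.3), $K$ has an $s$-net with at most $T_\ell$ points. Let $J^1<\dots<J^M$ be the values of $f$ on this net. For $x\in K$, let $g(x)$ be the index of the value at a nearest net point. Let $\bar g$ be given by Lemma 4.1 with $i=\ell$.

The number $J^{\bar g(x)}$ lies between two values of $f$ on $K\cap B(x,2^\ell s)$. This set is convex, so $f$ attains that number on it. Thus every point of $U_i=\bar g^{-1}(i)$ is within $2^\ell s=1/8$ of $f^{-1}(J^i)$.

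For the nonempty sets $U_i$, define on $K$
$$\phi_i(x)=\max\Big\{0,\,1-\frac2s\operatorname{dist}(x,U_i)\Big\},\qquad\chi_i=\frac{\phi_i}{(\sum_l\phi_l^2)^{1/2}}.$$
At every point, some $\phi_i$ equals $1$. By property 2, at most $3^{\ell+1}$ of them are nonzero. Also, $\nabla\phi_i=0$ almost everywhere on $\{\phi_i=0\}$. Consequently, almost everywhere,
$$\sum_i\|\nabla\chi_i\|^2\le\frac{\sum_i\|\nabla\phi_i\|^2}{\sum_i\phi_i^2}\le3^{\ell+1}\frac4{s^2}=\Lambda.$$

Let $\psi$ be a test function for $S$. Since $1/8+s/2<1/4$, the function $\chi_i\psi$ has compact support in $S^{J^i}$. Let $\lambda_*$ be the least eigenvalue among the finitely many nonempty sets $S^{J^i}$. By (2.2),
$$\lambda_*\int\psi^2=\lambda_*\sum_i\int(\chi_i\psi)^2\le\int\|\nabla\psi\|^2+\Lambda\int\psi^2.$$
Taking the infimum over $\psi$ completes the proof. ∎

### 4.3 Construction of the uncertainty

**Lemma 4.3.** *Suppose a deterministic rule selects, from $J_1,\dots,J_{k-1}$, a point $x_k$ and a continuous function $f_k:\mathbb R^m\to\mathbb R$, and then receives $J_k=f_k(\theta_k)$. There is a slow sequence in $K$ with $\theta_0=0$ such that $\|\theta_k-x_k\|\ge\varrho/4$ infinitely often.*

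*Proof.* If $\varrho<2$, let $\theta_k$ be whichever of $\pm(\varrho/4)\mathbf b_1$ is farther from $x_k$. Assume now that $\varrho\ge2$. It suffices to show that every finite slow sequence $\theta_0,\dots,\theta_{k_1}$ in $K$ has a finite extension in $K$ that ends with an error of at least $\varrho/4$. Repeating the extension then proves the lemma.

We choose the readings after step $k_1$ first, and the sequence afterwards. Put $X_{k_1}=\{\theta_{k_1}\}$ and
$$X_k=\{\theta\in K:f_k(\theta)=J_k,\ \operatorname{dist}(\theta,X_{k-1})\le1\}.$$
These sets are compact. Every point of $X_k$ ends a slow extension that produces the chosen readings.

We maintain a nonempty open set $S_k\subset K$ whose points are all within $1/4$ of $X_k$. Start with
$$S_{k_1}=\{x\in\operatorname{int}K:\|x-\theta_{k_1}\|<1/4\}.$$
Given $S_{k-1}$, put $\alpha=1/(4\varrho)$ and
$$S'=(1-\alpha)S_{k-1}+\alpha\operatorname{int}K.$$
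Every point of $S'$ is within $2\alpha\varrho=1/2$ of $S_{k-1}$, and hence within $3/4$ of $X_{k-1}$.

The earlier readings determine $f_k$. Apply Lemma 4.2 to $S'$ and $f_k|_K$, and call the resulting value and set $J_k$ and $S_k$. Every point of $S_k$ is within $1/4$ of some $\theta\in K$ with $f_k(\theta)=J_k$. This $\theta$ is within $1$ of $X_{k-1}$, so it belongs to $X_k$. The required property of $S_k$ is thus preserved.

Theorem 2.1 and Lemma 4.2 give
$$\lambda(S_k)\le(1-\alpha)\lambda(S_{k-1})+\alpha\frac{\lambda_m}{\varrho^2}+\Lambda.$$
By (4.2) and (2.1), it follows that
$$\limsup_k\lambda(S_k)\le\frac{\lambda_m}{\varrho^2}+4\varrho\Lambda=\frac{\lambda_m+m^2/4}{\varrho^2}\le\frac{2\lambda_m}{\varrho^2}.$$

An open ball of radius $2\varrho/3$ has the larger eigenvalue $9\lambda_m/(4\varrho^2)$. For large $k$, the set $S_k$ is therefore not contained in the open ball of that radius about $x_k$. Hence $X_k$ has a point at distance at least $2\varrho/3-1/4\ge\varrho/4$ from $x_k$. Take an extension that ends there. ∎

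*Proof of Theorem 4.1.* Restrict attention to the uncertainties of Lemma 3.1. Since $t_w<t_f$, we have $e=\kappa\nu\theta_k-\widehat\zeta$ on $W_k$, and the derivatives of $\mathcal I\theta$ vanish there. Thus $J_k=f_k(\theta_k)$ for a continuous function $f_k$ determined by the earlier readings. Lemma 4.3 yields a bounded slow sequence for which $E\ge\kappa\nu\varrho/4$. Since $12^{1/3}<3$, (4.2) gives $\varrho\ge c\,m^{2/3}3^{-\log^*m}$. ∎

**Remark 4.1.** Lemma 4.3 also applies directly to repeated trials with a state reset, when the parameters are frozen during each trial and the cost depends continuously on them.

**Remark 4.2.** Determinism is needed if $\Delta$ is fixed independently of the learner's random choices. By [9, Remark 5], one random continuous measurement locates a fixed vector to any prescribed accuracy, with any prescribed positive failure probability. Use such a measurement of $\theta_k$ in Lemma 3.2, with accuracy $1$ and failure probability $2^{-k}$, and take the result as $x_{k+1}$. The Borel–Cantelli lemma gives $E\le C\nu$ almost surely.

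## 5 The case of a designed convex cost

**Theorem 5.1.** *Under Assumptions 1 and 2, there are an analytic, strongly convex function $F:\mathbb R^{rm}\to\mathbb R$, with $F(0)=0$ and $F(z)>0$ for $z\ne0$, and a learner reading only $J_k=F(z(t_k))$, such that*
$$E\le C\,\nu\,m^{2/3}\ln m$$
*for every admissible uncertainty and initial state. The function $F$ depends on the design data, including $m,\nu,R_0$, but does not change with time.*

We divide the coordinates into blocks of size $j$. In $O(\ln m)$ cycles, the learner halves the error in one block, up to an additive term $O(j\ln m)$. Over all blocks, these terms have norm $O(\sqrt{mj}\ln m)$. The drift during a full sweep is $O((m/j)\ln m)$. The two balance at $j\approx m^{1/3}$. Constants in $O(\cdot)$ are absolute in this section.

### 5.1 A family of codebooks

For a finite set $\mathcal C_\alpha$ of at least two unit vectors, define
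$$g_\alpha(v)=\max_{q\in\mathcal C_\alpha}\langle q,v\rangle,\qquad h_\alpha(v)=\max_{\substack{q,q'\in\mathcal C_\alpha\\q\ne q'}}\Big\langle\frac{q+q'}2,v\Big\rangle,\qquad\gamma_\alpha=g_\alpha-h_\alpha.$$
The functions $g_\alpha$ and $h_\alpha$ are $1$-Lipschitz. The number $2\gamma_\alpha(v)$ is the gap between the two largest inner products with $v$. For a set $I$ of indices, $g_I,h_I,\gamma_I$ denote the averages over $\alpha\in I$.

**Lemma 5.1.** *For $j\ge2$ there are a power of two $\tau=O(j\ln j)$ and finite $1/2$-nets $\mathcal C_1,\dots,\mathcal C_\tau$ of the unit sphere of $\mathbb R^j$ such that*
$$\gamma_{\{1,\dots,\tau\}}(v)\ge\frac{\|v\|}{256j}\qquad\text{for all }v\in\mathbb R^j.$$

*Proof.* Let $\mathcal C$ be a maximal $1/2$-separated subset of the sphere, with functions $g,h,\gamma$. Distinct points of $\mathcal C$ satisfy $1-\langle q,q'\rangle\ge1/8$. The cones $V_q=\{v:\langle q,v\rangle=g(v)\}$ tile $\mathbb R^j$.

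Put $\epsilon=1/(j+1)$ and consider the sets
$$\epsilon q+\big(V_q\cap B(0,1-\epsilon)\big),\qquad q\in\mathcal C.$$
On the set indexed by $q$, we have $\langle q-q',v\rangle\ge\epsilon/8$ for all $q'\ne q$. The sets are therefore disjoint, and $\gamma\ge1/(32j)$ on each. They lie in the unit ball and fill a fraction $(1-\epsilon)^j\ge\exp(-1)$ of its volume. By homogeneity, $\gamma\ge1/(32j)$ on at least this fraction of the sphere.

Let the $\mathcal C_\alpha$ be independent uniform rotations of $\mathcal C$, and fix a unit vector $v$. By Hoeffding's inequality, with probability at least $1-\exp(-\tau/40)$, at least a quarter of the indices satisfy $\gamma_\alpha(v)\ge1/(32j)$. The average is then at least $1/(128j)$.

Take $\tau$ to be the least power of two exceeding $40j\ln(1+1024j)$. With positive probability, this bound holds throughout a $1/(512j)$-net of the sphere. The average is $2$-Lipschitz and positively homogeneous, which proves the lemma. ∎

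### 5.2 Cost design

Put $j=\lceil m^{1/3}\rceil$. Form $\lfloor(m-1)/j\rfloor$ disjoint blocks of size $j$ from the first $m-1$ coordinates. At most $j$ coordinates remain, including the last. Place a copy of the codebooks in each block.

A *probe* $i$ consists of a unit vector $u_i\perp\mathbf b_m$, a finite set $D_i\subset B(0,1)$ orthogonal to $u_i$ and $\mathbf b_m$, and weights $w_i(q)\ge1$ for $q\in D_i$. We use three kinds.

- **Coordinate probes.** For each $l<m$ and each sign, take $u_i=\pm\mathbf b_l$, $D_i=\{0\}$ and weight $1$.
- **Search probes.** For each block and each dyadic interval $I\subset\{1,\dots,\tau\}$, take two probes with all weights $1$. Choose their sets so that $\max_{q\in D_i}\langle q,\cdot\rangle$ equals $g_I$ and $h_I$, respectively. The Minkowski averages of the defining sets have this property.
- **Label probes.** For each block and each codebook $\mathcal C_\alpha=\{q_1,q_2,\dots\}$, take $D_i=\mathcal C_\alpha$ and $w_i(q_l)=4^l$.

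Give each search or label probe a different vector $u_i=(\mathbf b_l+\mathbf b_{l'})/\sqrt2$, with $l<l'<m$ outside its block. There are at most $5\tau m/j=O(m\ln m)$ such probes, and each has $\binom{m-1-j}2$ candidate vectors. A greedy assignment succeeds when $m$ exceeds an absolute constant. For smaller $m$, use no blocks and only coordinate probes.

Distinct probes satisfy $\langle u_i,u_{i'}\rangle\le1/\sqrt2$. Define
$$a_i=10(u_i+\mathbf b_m),\qquad d_i=u_i-\mathbf b_m,$$
$$F_0(v)=\max\Big\{0,\ \max_i\max_{q\in D_i}w_i(q)\langle a_i+q,v\rangle\Big\}.\tag{5.1}$$
The function $F_0$ is nonnegative, convex, Lipschitz and positively homogeneous.

A displacement along $d_i$ selects probe $i$. Indeed, $\langle a_i+q,d_i\rangle=0$ for $q\in D_i$. For $i'\ne i$ and $q\in D_{i'}$,
$$\langle a_{i'}+q,d_i\rangle\le10(1/\sqrt2-1)+1<-1.$$
All vectors $a_{i'}+q$ have norm less than $16$, and $\langle a_i+q,a_i\rangle=200$ for $q\in D_i$. Consequently, whenever $\|v\|\le\bar R$ and $\beta\in\mathbb R$,
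$$F_0\Big(v+\frac\beta{200}a_i+16(\bar R+|\beta|)d_i\Big)=\max\Big\{0,\max_{q\in D_i}w_i(q)\big(\langle a_i+q,v\rangle+\beta\big)\Big\}.\tag{5.2}$$

### 5.3 Uncertainty estimation

**Lemma 5.2.** *For each $R\ge0$ there is a deterministic rule that chooses $x_k$ from the earlier readings and has the following property. If $(\theta_k)$ is slow, $\|\theta_0\|\le R$, and each reading is within $1$ of $F_0(\theta_k-x_k)$, then*
$$\|\theta_k-x_k\|=O(R+m),\qquad\limsup_k\|\theta_k-x_k\|=O(m^{2/3}\ln m).$$
*The first bound at step $k$ requires only the accuracy of the earlier readings.*

*Proof.* The learner works in sweeps of a fixed length $N=O(m^{2/3}\ln m)$. A sweep starts with a center $\bar\theta$ and a bound $R$ on its error. Initially $\bar\theta=0$. Throughout the sweep, $v_k=\theta_k-\bar\theta$ has norm at most $\bar R=R+N$. By choosing
$$x_k=\bar\theta-\frac\beta{200}a_i-16(\bar R+|\beta|)d_i,$$
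the learner reads the right side of (5.2) at $v_k$, to within $1$. We will always have $|\beta|=O(\bar R)$, so $\|\theta_k-x_k\|=O(\bar R)$.

*Step 1: basic estimates.* With $\beta=16\bar R$, a coordinate or search probe gives
$$\langle a_i,v_k\rangle+\max_{q\in D_i}\langle q,v_k\rangle$$
to within $1$. The two coordinate probes for $\pm\mathbf b_l$ thus give coordinates $l$ and $m$ of $v_k$ to within $O(1)$. Four readings give any $\langle a_i,v_k\rangle$, and one more gives any $g_I(v_k)$ or $h_I(v_k)$. All these quantities have absolute Lipschitz constants. The estimates therefore remain accurate to $O(1)$ for any bounded number of further steps.

*Step 2: choosing a codebook.* Suppose work on a block $G$ starts at step $k_G$. Let $\Pi_G$ be the projection onto that block, and put $v^G=\Pi_Gv_{k_G}$. Start with $I=\{1,\dots,\tau\}$. Estimate $\gamma$ on both halves of $I$, and keep the half with the larger estimate.

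Since $\gamma_I$ is the mean of its values on the two halves, one bisection lowers the current value $\gamma_I(v_k)$ by at most $O(1)$. This includes the drift during the bisection. After $\log_2\tau=O(\ln m)$ bisections, Lemma 5.1 shows that the remaining index $\alpha$ satisfies
$$\gamma_\alpha(v_k)\ge\frac{\|v^G\|}{256j}-O(\ln m).\tag{5.3}$$

*Step 3: reading a label.* Let $i$ be the label probe of $\mathcal C_\alpha$. Obtain estimates $\hat g$ of $g_\alpha(v_k)$ and $\hat a$ of $\langle a_i,v_k\rangle$. At the following step $k^*$, their absolute errors sum to at most an absolute constant $C_1\ge1$. At that step, use probe $i$ with
$$\beta=3C_1-\hat g-\hat a.$$
The largest of the numbers $\langle a_i+q,v_{k^*}\rangle+\beta$ then lies in $[2C_1,4C_1]$. Let $q_l$ attain it.

Suppose $\|v^G\|\ge C_2j\ln m$, with $C_2$ a sufficiently large absolute constant. By (5.3), $2\gamma_\alpha(v_{k^*})>4C_1$, so all the other numbers are negative. The reading therefore lies in
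$$[\,2C_14^l-1,\ 4C_14^l+1\,].$$
These intervals are disjoint for $l\ge1$, so the reading identifies $l$.

In every case, the learner sets $\hat v^G=\hat g\,q_l$, where $l$ indexes the interval containing the reading. If no codeword's interval contains it, the learner uses $l=1$.

In the case just considered, $\mathcal C_\alpha$ being a $1/2$-net gives
$$\|\Pi_Gv_{k^*}-g_\alpha(v_{k^*})q_l\|\le\tfrac12\|\Pi_Gv_{k^*}\|.$$
Also $\|\Pi_Gv_{k^*}-v^G\|=O(\ln m)$. If instead $\|v^G\|<C_2j\ln m$, then $\|\hat v^G\|=|\hat g|=O(j\ln m)$ whichever label is used. In both cases,
$$\|v^G-\hat v^G\|\le\tfrac12\|v^G\|+O(j\ln m).\tag{5.4}$$
Treat each remaining coordinate as a block of size one. Step 1 gives (5.4) for it in two readings.

*Step 4: completing the sweep.* Processing all blocks takes $N=O((m/j)\ln m+j)$ steps, as required. Put $\tilde v=\sum_Gv^G$ and $\hat v=\sum_G\hat v^G$. There are $O(m/j)$ mutually orthogonal blocks, so (5.4) gives
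$$\|\tilde v-\hat v\|\le\tfrac12\|\tilde v\|+O(\sqrt{mj}\ln m).$$

The blocks of $\tilde v$ refer to different times. If the sweep consists of steps $k_1+1,\dots,k_1+N$, then
$$\tilde v-v_{k_1}=\sum_{k=k_1+1}^{k_1+N}\Big(\sum_{G:\,k_G\ge k}\Pi_G\Big)(\theta_k-\theta_{k-1}).\tag{5.5}$$
Each inner sum is an orthogonal projection, so $\|\tilde v-v_{k_1}\|\le N$. Using the complementary projections gives $\|\tilde v-v_{k_1+N}\|\le N$.

The new center $\bar\theta+\hat v$ thus has error at most
$$N+\tfrac12(R+N)+O(\sqrt{mj}\ln m)\le\tfrac12R+C_3m^{2/3}\ln m,$$
with $C_3$ absolute. Use the right side as the next value of $R$. Both conclusions follow from this recursion. ∎

*Proof of Theorem 5.1.* Use Lemma 3.2, and start the rule of Lemma 5.2 at step $k_0$ with the readings $J_k/(\kappa'\nu)$. As long as these readings have the required accuracy, (3.2) places the next state $z(t_k)$ in a compact set $Z$ fixed by the design data. Since $F_0$ is positively homogeneous, it suffices by induction to find $F$ with
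$$|F(z)-F_0(e)|\le\kappa'\nu\qquad\text{on }Z,\tag{5.6}$$
where $e$ denotes the output-error components of $z$.

The function $H=\max\{F_0-\kappa'\nu/2,\,0\}$ is convex and Lipschitz, and it vanishes near $0$. Its convolution $H_\epsilon$ with a Gaussian of covariance $\epsilon I$ is convex and analytic. As $\epsilon\to0$, we have $H_\epsilon\to H$ uniformly and $\nabla H_\epsilon(0)\to0$. Put
$$F(z)=H_\epsilon(e)-H_\epsilon(0)-\langle\nabla H_\epsilon(0),e\rangle+\epsilon\|z\|^2.$$
This function is analytic and strongly convex, vanishes at $0$, and is at least $\epsilon\|z\|^2$. It satisfies (5.6) for small $\epsilon$. Lemma 5.2 and (3.2) now give the theorem. ∎

**Remark 5.1.** The weights in (5.1) are doubly exponential in $m^{1/3}$. The construction establishes the optimal exponent and is not proposed as a practical tuning.

## 6 The case of the quadratic cost

We now take the cost used in the simulations of [1],
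$$J_k=\int_{W_k}\big(Q_1\|e\|^2+Q_2\|\dot e\|^2\big)\,dt,\qquad Q_1,Q_2>0.\tag{6.1}$$
Here the window may be the whole cycle.

**Theorem 6.1.** *Let Assumptions 1 and 2 hold and let $0<t_w\le t_f$. Every learner reading (6.1) has $E\ge c\nu m$ for some bounded smooth admissible uncertainty, with $z(0)=0$ and $\Delta(0)=0$. Some learner reading (6.1) has $E\le C\nu m$ for every admissible uncertainty and initial state.*

*Proof.* For the uncertainties of Lemma 3.1, expanding (6.1) gives
$$J_k=\alpha_1\|\theta_{k-1}\|^2+\alpha_2\langle\theta_{k-1},\theta_k\rangle+\alpha_3\|\theta_k\|^2+\langle l_k,\theta_k\rangle+\langle l_k',\theta_{k-1}\rangle+c_k.$$
The $\alpha_i$ are fixed, and $l_k,l_k',c_k$ are determined by the earlier readings.

Put $n=\lfloor m/4\rfloor$ and $\rho_k=\min\{k/2,\,n/\pi\}$. Prescribe the readings recursively by
$$J_k=\alpha_1\rho_{k-1}^2+\alpha_2\rho_{k-1}\rho_k\cos\frac\pi{2n}+\alpha_3\rho_k^2+c_k.$$
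This fixes all the vectors $l_k,l_k',x_k$.

Choose unit vectors $v_0,v_1,\dots$ successively. Require $v_i$ to be orthogonal to $v_{i-1}$ when $i\ge1$, and to $l_k$ and $l'_{k+1}$ for every $k\ge1$ with $|k-in|<n$. These are at most $4n-1<m$ conditions, so the choice is possible. For $k=in+h$ with $0\le h<n$, set
$$\theta_k=\rho_k\Big(\cos\frac{\pi h}{2n}\,v_i+\sin\frac{\pi h}{2n}\,v_{i+1}\Big).$$

Consecutive directions make the angle $\pi/(2n)$, so each step has length at most $\frac12+\frac n\pi\cdot\frac\pi{2n}=1$. Both $(\theta_k)$ and $(-\theta_k)$ produce the prescribed readings, and hence the same points $x_k$. For one of the two sequences, the distance to $x_k$ is at least $n/\pi$ infinitely often. Lemma 3.1 gives $E\ge\kappa\nu n/\pi$.

For the upper bound, use Lemma 3.2 and hold each point $x_k$ for two cycles. On the second cycle $\|\dot e\|\le C\nu$, so
$$\sqrt{J_k}=\sqrt{Q_1t_w}\,\|e(t_k)\|+O(\nu).$$
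The learner thus knows $\|\theta_k-x_k\|$ to within $O(1)$.

Given a center $\bar\theta$ with error at most $R$, put $\bar R=R+4m$. Query $\bar\theta\pm\bar R\mathbf b_l$ for $l=1,\dots,m$. For each $l$, the difference of the two squared distances, divided by $4\bar R$, gives the current coordinate $l$ of $\theta_k-\bar\theta$ to within $O(1)$. The sweep takes $4m$ cycles. By the projection argument in (5.5), the new center has error at most $4m+O(\sqrt m)$. From the second sweep on, $\|\theta_k-x_k\|=O(m)$, and (3.2) completes the proof. ∎

## 7 Mechatronic example

Consider a fully actuated manipulator with $m$ joints and an additive acceleration uncertainty $\Delta(t)$. Apply the computed-torque and robust terms of [1], with the unit gains and the cycle length $t_f=4$ used there. Each channel has
$$\tilde A_i=\begin{pmatrix}0&1\\-1&-1\end{pmatrix},\qquad P_i=\begin{pmatrix}3/2&1/2\\1/2&1\end{pmatrix},$$
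so the loop is
$$\ddot e+2\dot e+\tfrac32e=\Delta-\widehat\Delta.$$
Assumption 1 holds for every $m$.

Fix $0<t_w<4$, and require the worst-case accuracy $E\le\varepsilon$. As $\varepsilon/\nu\to\infty$, Theorem 6.1 shows that the largest number of joints a deterministic learner can serve with cost (6.1) has order $\varepsilon/\nu$. With the best continuous cost, Theorems 4.1 and 5.1 show that this number is $(\varepsilon/\nu)^{3/2+o(1)}$. An estimator that reads the output error vector has no such limit.

These comparisons are asymptotic. Our constants are not optimized and do not separate the costs for the two-link robot of [1].

## 8 Conclusion

We have optimized the sampled ES-based adaptive scheme of [1] over both its cost and its learner, for additive drifting uncertainties and identical channels. For deterministic learners with a pause between measurement windows, the optimal error is $\nu m^{2/3+o(1)}$. A single analytic, strongly convex cost attains this exponent, whereas the quadratic cost (6.1) gives exponent $1$.

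A factor of order $3^{\log^*m}\ln m$ remains between the two main bounds. We also leave open whether Theorem 4.1 holds for general continuous costs when $t_w=t_f$.
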